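\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Split trees and a Hammersley--Clifford theorem\\ for random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a set $A$ a split of a random permutation $\Pi$ if the restrictions of $\Pi$ to $A$ and to its complement are conditionally independent, given the set $\Pi(A)$. Luce-decomposability and bi-decomposability are two particular systems of splits. We classify all the systems of splits that a strictly positive random permutation and its inverse can have. The splits form a canonical tree, and the distribution factorises over the nodes of this tree, with only three kinds of factors. For every model defined by splits of $\Pi$ and $\Pi^{-1}$, we find the log-linear form and the number of free parameters, and we decide whether the maximum likelihood estimate is rational. The results characterise the Babington Smith and Mallows models, up to a first order factor, by conditional independence. They also determine all labellings under which a given distribution is Luce-decomposable.
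\end{abstract}

\section{Introduction}
The coordinates of a random permutation are tied together by the rule that no value is used twice. One may still ask whether two groups of coordinates become independent once we know which values each group has used. Here are three instances of this question.

$(i)$ Applicants are \emph{paired} with jobs. Given the set of jobs taken by the local applicants, is the way they share these jobs independent of the way the other applicants share the rest?

$(ii)$ A voter \emph{orders} some candidates. Given the set of her $k$ favourites, is their order independent of the order of the others?

$(iii)$ The same voter \emph{ranks} the candidates of two parties. Given the set of ranks received by the first party, are her preferences within the two parties independent?

Each question concerns a set $A$ of coordinates. If the answer is yes, we call $A$ a \emph{split}. Note that $(ii)$ and $(iii)$ refer to splits of two mutually inverse permutations.

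A few systems of splits have been studied. Critchlow, Fligner and Verducci \cite{CFV} call $\Pi$ Luce-decomposable, or $L$-decomposable, if all the sets $\{1,\ldots,k\}$ are splits. Csisz\'ar \cite{Cs} introduced bi-decomposability, where this is required of both $\Pi$ and $\Pi^{-1}$. She proved that the strictly positive bi-decomposable distributions form a log-linear model with $\sum_{i<n}i^2$ parameters. She also found that if all pairs are splits, then the distribution is quasi-independent (\cite[Example 6]{Cs}, see also \cite{CsL}). Markov bases and polytopes of such models are treated in \cite{CsM,SW}. Other notions of independence for rankings, based on relative ranks, are developed by Huang and Guestrin \cite{HG} and by P\'erez \cite{Perez}.

The models of \cite{Cs} were built by analogy with contingency tables. For tables there is a general theory, see \cite{Lau}. The Hammersley--Clifford theorem turns a system of saturated conditional independence relations into a factorisation over a graph, and the graph shows which further relations follow, how many parameters there are, and whether estimation has a closed form. To our knowledge, nothing of this kind has been available for splits. Even for the models in which only some of the sets $\{1,\ldots,k\}$ are splits of $\Pi$ and of $\Pi^{-1}$, a general count of the parameters was thought to be probably intractable \cite[Section 6]{Cs}.

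In this paper we give such a theory for arbitrary systems of splits of a strictly positive random permutation and of its inverse. The graph is replaced by a tree with prime, complete and circular nodes. A prime node carries an unrestricted factor, and a complete node carries a product of one factor for each branch. A circular node carries, in addition, a paired comparison factor of Babington Smith type. Thus paired comparisons are forced on us by conditional independence, although the assumptions do not mention them. We also find that the trees of $\Pi$ and $\Pi^{-1}$ constrain each other in exactly three ways.

The existence of the tree follows quickly from the decomposition theory of Cunningham and Edmonds \cite{CE}. Our work is to identify the factors and to decide which trees occur. The nearest analogue that we know is Gorman's theorem on separable utility functions \cite{Gorman}. It concerns functions on a product space, and has no circular case. To combine the two sides, we use the orthogonal intersection method of \cite{Cs}.

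Section 2 defines splits and their tree. Section 3 contains the main results: the factorisation, the classification, the number of parameters, and the criterion for a rational maximum likelihood estimate. Section 4 applies them to known models. In Section 5 we find all labellings that make a distribution $L$-decomposable, without an exhaustive search. Section 6 is a short discussion, and the lemmas are proved in Section 7.

\section{Splits}
Throughout, $n\geq 4$. A permutation $\pi\in S_n$ is a bijection from the set $X=\{1,\ldots,n\}$ of \emph{rows} to the set $Y=\{1,\ldots,n\}$ of \emph{columns}. For $A\subset X$, we write $\pi_A$ for the restriction of $\pi$ to $A$, and $\pi(A)$ for its image. Let $V$ be the space of real functions on $S_n$, with the standard scalar product. Put $f^{\top}(\pi)=f(\pi^{-1})$. Row and column relabellings act on $V$ by the commuting operators
\[ R_\sigma f(\pi)=f(\pi\sigma),\qquad C_\rho f(\pi)=f(\rho^{-1}\pi).\]
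Let $S_A$ be the group of permutations of $X$ that fix every point outside $A$, and let $E_A$ be the average of the $R_\sigma$ over $\sigma\in S_A$. A function is $S_A$-invariant exactly when it depends only on $\pi_{A^c}$. The projections $E_A$ and $E_B$ commute if $A$ and $B$ are disjoint or nested. For distinct rows $a,b,c$ we define
\[ \Delta_{ab}=I-R_{(ab)},\qquad \Gamma_{abc}=\sum_{\sigma\in S_{\{a,b,c\}}}\sgn(\sigma)R_\sigma .\]
Note that $\Gamma_{abc}f=0$ if $f$ is invariant under the exchange of two of $a,b,c$.

\begin{defi}
Let $\Pi$ have distribution $p$. A nonempty proper subset $A$ of $X$ is a \emph{split}, or \emph{row split}, of $p$ if $\Pi_A$ and $\Pi_{A^c}$ are conditionally independent, given $\Pi(A)$. The splits of the distribution of $\Pi^{-1}$ are the \emph{column splits} of $p$.
\end{defi}

From now on, $p$ is strictly positive unless we say otherwise.

\begin{prop}\label{forms}
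With $f=\log p$, the following are equivalent.
\begin{enumerate}
\item $A$ is a split of $p$.
\item $f(\pi)=g(\pi_A)+h(\pi_{A^c})$ for some functions $g,h$.
\item $\Delta_{ab}\Delta_{cd}f=0$ for all distinct $a,b\in A$ and distinct $c,d\in A^c$.
\item $f-E_Af$ is $S_{A^c}$-invariant.
\end{enumerate}
\end{prop}
\begin{proof}
Once $\pi(A)$ is fixed, the pair $(\pi_A,\pi_{A^c})$ ranges over a product set, and each of its two members determines $\pi(A)$. This shows that 1 and 2 are equivalent. Clearly 2 implies 3. Under 3, $\Delta_{cd}f$ is $S_A$-invariant, so $\Delta_{cd}(f-E_Af)=0$, which gives 4. Under 4, take $g=f-E_Af$ and $h=E_Af$ to get 2.
\end{proof}

We use properties 2--4 to define the splits of any $f\in V$. The functions with a given split form a linear space. Singletons are always splits, and the complement of a split is a split. Two sets $A,B$ \emph{cross} if $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ are all nonempty.

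\begin{prop}\label{cross}
If $A$ and $B$ are crossing splits of $f$, then $A\cap B$ is a split of $f$.
\end{prop}
\begin{proof}
For $a,b\in A\cap B$, the function $\Delta_{ab}f$ is invariant under $S_{A^c}$ and $S_{B^c}$. Since $A^c$ meets $B^c$, these groups generate $S_{(A\cap B)^c}$.
\end{proof}

Consider a tree whose leaves are the elements of $X$ and whose other vertices, called \emph{nodes}, have degree at least three. Deleting an edge $e$ partitions $X$ into two \emph{sides}, and deleting a node $v$ partitions $X$ into \emph{branches}. We denote these partitions by $\cB_e$ and $\cB_v$. An edge is \emph{inner} if it joins two nodes, and a tree with only one node is a \emph{star}.

\begin{defi}
A \emph{split tree} is such a tree in which every node is marked \emph{prime}, \emph{complete} or \emph{circular}. Nodes of degree three are prime. The branches at a circular node are given a cyclic order, up to reversal. The tree \emph{displays} the following nonempty proper subsets of $X$: the sides of its edges, the unions of branches at a complete node, and the unions of cyclically consecutive branches at a circular node.
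\end{defi}

We use the following theorem of Cunningham and Edmonds \cite{CE}, in the form given in \cite{BHR}. \emph{Suppose that a family of nonempty proper subsets of $X$ contains the singletons, and is closed under complements and under intersections of crossing members. Then it is the family of sets displayed by a unique split tree.}

By Proposition \ref{cross}, the row splits of $p$ are the sets displayed by a split tree, the \emph{row tree} of $p$. The \emph{column tree} is defined in the same way. The theorem also applies to the closure of any list of sets under the two operations. Hence every hypothesis which states that certain sets are row splits and certain others are column splits has the form
\[ \cP(T,T')=\left\{p>0:\begin{array}{l}\text{all sets displayed by $T$ are row splits of $p$,}\\ \text{all sets displayed by $T'$ are column splits of $p$}\end{array}\right\}\]
for some split trees $T$ on $X$ and $T'$ on $Y$. The prime star imposes no condition.

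We shall often use the following observation about two distinct nodes $v,w$:
\begin{equation}\label{far}
\text{if $A$ is a union of branches at $v$, then $A$ or $A^c$ lies in one branch at $w$.}
\end{equation}
Indeed, one of $A,A^c$ avoids the branch at $v$ that points towards $w$. In particular, no displayed set crosses a side of an edge.

\section{Split trees as log-linear models}
We first state the results. A matrix $N$ is \emph{skew} if $N(x,y)=-N(y,x)$.

\begin{thm}\label{one}
Let $T$ be a split tree. All sets displayed by $T$ are splits of the strictly positive distribution $p$ if and only if $\log p=\sum_v f_v$, where the term of a node $v$ with branches $B_1,\ldots,B_s$ has the form
\[ f_v(\pi)=\begin{cases}
\theta\bigl(\pi(B_1),\ldots,\pi(B_s)\bigr) & \text{if $v$ is prime,}\\[3pt]
\sum_i\theta_i\bigl(\pi(B_i)\bigr) & \text{if $v$ is complete,}\\[3pt]
\sum_i\theta_i\bigl(\pi(B_i)\bigr)+\sum_{i<j}\sum_{a\in B_i,\,b\in B_j}N\bigl(\pi(a),\pi(b)\bigr) & \text{if $v$ is circular.}
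\end{cases}\]
Here the functions $\theta,\theta_i$ and the skew matrix $N$ are arbitrary and depend on $v$, and the branches at a circular node are numbered in cyclic order. Moreover, every split tree is the row tree of some strictly positive distribution.
\end{thm}

By the last statement, complementation and Proposition \ref{cross} generate all implications between row splits.

For the two-sided result we need some notation. If $\cR$ and $\cC$ are partitions of $X$ and $Y$, then, as in \cite{Cs}, $|\pi_{\cR\times\cC}|$ is the table with entries $|\pi(R_i)\cap C_j|$. For a matrix $M$ indexed by $X$ and a matrix $N$ indexed by $Y$, both symmetric or both skew, let
\[ [M,N](\pi)=\sum_{a<b}M(a,b)\,N\bigl(\pi(a),\pi(b)\bigr).\]
Then $[M,N]^\top=[N,M]$. For an ordered partition $\cB=(B_1,\ldots,B_s)$, put
\[ \eps_{\cB}(a,b)=\sgn(j-i)\qquad (a\in B_i,\ b\in B_j).\]
We write $\eps_v$ for $\eps_{\cB_v}$, so the last sum in Theorem \ref{one} is $[\eps_v,N]$. Let $\cG(T)$ consist of the partitions $\cB_e$ of all edges and $\cB_v$ of all prime nodes. Let $\cM(T)$ be the space spanned by the matrices $\eps_v$ of the circular nodes, together with the skew matrices that are constant on all blocks $R_i\times R_j$ of some $\cR\in\cG(T)$.

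\begin{thm}\label{two}
Let $T$ and $T'$ be split trees. Then $p\in\cP(T,T')$ if and only if
\begin{equation}\label{twoform}
\log p(\pi)=\sum_{\cR\in\cG(T)}\ \sum_{\cC\in\cG(T')}\theta_{\cR\cC}\bigl(|\pi_{\cR\times\cC}|\bigr)+\sum_k\,[M_k,N_k](\pi)
\end{equation}
for some functions $\theta_{\cR\cC}$ and matrices $M_k\in\cM(T)$, $N_k\in\cM(T')$.

There is a strictly positive distribution with row tree $T$ and column tree $T'$ if and only if the following conditions hold.
\begin{enumerate}
\item[(a)] If one of the trees is the complete star, then so is the other.
\item[(b)] If all nodes of one tree are complete, then the other has no circular node.
\item[(c)] If one tree is a circular star, then the other has no two adjacent complete nodes.
\end{enumerate}
\end{thm}

For an integer partition $\lambda$ of $n$, let $K_{\lambda v}$ be the Kostka number of shape $\lambda$ whose content is the list of sizes of the atoms of $\cB_v$. Define $K_{\lambda e}$ similarly. Let $\ell_e$ be the number of prime endpoints of $e$, and let $c_T$ be the number of circular nodes of $T$.

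\begin{thm}\label{dim}
The number of free parameters of $\cP(T,T')$ is
\[ (n-1)^2+\sum_{\lambda:\ \lambda_1\leq n-2}m_\lambda(T)\,m_\lambda(T'),\]
where
\begin{equation}\label{mult}
m_\lambda(T)=\sum_{v\ \mathrm{prime}}K_{\lambda v}+\sum_{e\ \mathrm{inner}}(1-\ell_e)K_{\lambda e}+c_T\,\chi\{\lambda=(n-2,1,1)\}.
\end{equation}
\end{thm}

These theorems are proved in Sections 3.2 and 3.3.

\subsection{Functions attached to a node}
For a partition $\cB=(B_1,\ldots,B_s)$ of $X$, let $U^{\cB}$ be the space of functions of $(\pi(B_1),\ldots,\pi(B_s))$. These are the functions invariant under every $S_{B_i}$. We abbreviate $U^{\cB_v}$ and $U^{\cB_e}$ to $U^v$ and $U^e$, and put $W^v=\{[\eps_v,N]:N\text{ skew}\}$. The terms allowed at $v$ in Theorem \ref{one} form the space
\[ F_v=U^v,\qquad F_v=\sum_{e\ni v}U^e,\qquad\text{or}\qquad F_v=\sum_{e\ni v}U^e+W^v,\]
according as $v$ is prime, complete or circular. Always $F_v\subset U^v$. Let $F(T)=\sum_vF_v$. Because of the edges at the leaves, $F(T)$ contains the space $Q$ of all \emph{first order} functions $\sum_a u_a(\pi(a))$. All these spaces are invariant under column relabellings.

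We recall some standard facts about the irreducible representations $S^\lambda$ of $S_n$, see \cite{Dia,Sagan}.
\begin{enumerate}
\item[(R1)] $V$ is the orthogonal sum of spaces $V_\lambda=V_\lambda^\top\cong S^\lambda\otimes S^\lambda$. Column relabellings act on the first factor and row relabellings on the second. The column-invariant subspaces are those of the form $\bigoplus_\lambda S^\lambda\otimes F_\lambda$, and $\dim F_\lambda$ is the multiplicity of $S^\lambda$. A subspace invariant on both sides is a sum of some of the $V_\lambda$.
\item[(R2)] The multiplicity of $S^\lambda$ in $U^{\cB}$ is the corresponding Kostka number. It equals the dimension of the space of vectors of $S^\lambda$ fixed by $\prod_iS_{B_i}$. For two atoms of sizes $k$ and $n-k$, it is $1$ if $\lambda=(n-j,j)$ with $0\leq j\leq\min(k,n-k)$, and $0$ otherwise.
\item[(R3)] $Q=V_{(n)}\oplus V_{(n-1,1)}$. The skew matrices form the representation $S^{(n-1,1)}\oplus S^{(n-2,1,1)}$, whose first summand consists of the matrices $u(x)-u(y)$.
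\end{enumerate}

The proofs of the next four lemmas are in Section \ref{proofs}. The first one reduces our problem to a single node. Root $T$ at a node, and let $A_v$ be the set of leaves below $v$. At the root, $A_v=X$.

\begin{lem}\label{tree}
The spaces $\{g\in U^v:E_{A_v}g=0\}$ are orthogonal to each other and to the constants. If the sides of all edges of $T$ are splits of $f$, then $f$ is a constant plus a sum of one element $f_v$ from each of these spaces.
\end{lem}

For a matrix $M$ and distinct indices, put
\begin{align*}
M(ab;cd)&=M(a,c)-M(a,d)-M(b,c)+M(b,d),\\
\partial M(a,b,c)&=M(a,b)+M(b,c)+M(c,a).
\end{align*}
We call $A$ a \emph{split of $M$} if $M(ab;cd)=0$ whenever $a,b\in A$ and $c,d\notin A$. The matrix is \emph{flat} if all the numbers $M(ab;cd)$ vanish. For a set $B$, let $\delta_B$ be the symmetric matrix $\chi\{a\in B\}\chi\{b\in B\}$.

\begin{lem}\label{quad}
Let $\pi$ map the distinct rows $a,b,c,d$ to $x,y,z,w$.
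\begin{enumerate}
\item If $M,N$ are both symmetric or both skew, then
\[ \Delta_{ab}\Delta_{cd}[M,N](\pi)=M(ab;cd)\,N(xy;zw).\]
Thus every split of $M$ is a split of $[M,N]$, and the converse holds if $N$ is not flat.
\item If $M,N$ are skew, then $\Gamma_{abc}[M,N](\pi)=2\,\partial M(a,b,c)\,\partial N(x,y,z)$.
\item A skew $N$ is flat if and only if $\partial N=0$, and if and only if it has the form $u(x)-u(y)$. In this case $[M,N]\in Q$ for every skew $M$.
\item The splits of $\delta_B$ are the sets that do not cross $B$. If $\cB$ has at least three atoms, then $A$ is a split of $\eps_{\cB}$ if and only if $A$ or $A^c$ lies in one atom, or $A$ is a union of cyclically consecutive atoms.
\end{enumerate}
\end{lem}

The last two lemmas are the core of the argument. The first extracts the paired comparison term, and the second shows that what remains is additive.

\begin{lem}\label{circ}
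Let $\cB=(B_1,\ldots,B_s)$ with $s\geq4$. Suppose that $f\in U^{\cB}$ has the splits $B_i\cup B_{i+1}$, $1\leq i<s$. Then there is a skew $N$ such that $g=f-[\eps_{\cB},N]$ has the following property:
\begin{equation}\label{prop}
\text{all unions of atoms are splits of $g$, and $\Gamma_{abc}g=0$ for all $a,b,c$.}
\end{equation}
\end{lem}

\begin{lem}\label{add}
Let $\cB=(B_1,\ldots,B_s)$ with $s\geq4$. If $g\in U^{\cB}$ satisfies \eqref{prop}, then $g(\pi)=\sum_i\theta_i(\pi(B_i))$ for some functions $\theta_i$.
\end{lem}

\subsection{Splits of the rows}
\begin{proof}[Proof of Theorem \ref{one}]
Let $A$ be displayed by $T$. Then for some node $v$, the set $A$ is a branch, the complement of a branch, or a union of branches allowed by the type of $v$. By \eqref{far}, $A$ is a split of every element of $U^w$ for $w\neq v$. If $v$ is prime, then every element of $U^v$ is invariant under $S_A$ or $S_{A^c}$. For any type of $v$, the same is true of each term $\theta_i(\pi(B_i))$. If $v$ is circular, then $A$ is a split of $[\eps_v,N]$ by Lemma \ref{quad}. Hence $A$ is a split of every element of $F(T)$.

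Conversely, suppose that all displayed sets are splits of $f$, and decompose $f$ as in Lemma \ref{tree}. We show that $f_v\in F_v$. This is clear if $v$ is prime. By \eqref{far}, a union of branches at $v$ is a split of $f_v$ exactly when it is a split of $f$. So if $v$ is circular or complete, Lemmas \ref{circ} and \ref{add} give
\[ f_v=[\eps_v,N]+\sum_i\theta_i(\pi(B_i)),\]
where the branches of a complete node are numbered arbitrarily. This settles the circular case. If $v$ is complete, then $B_1\cup B_3$ is a split of $f_v$, and hence of $[\eps_v,N]$. It is not a split of $\eps_v$, so $N$ is flat, and $N(x,y)=u(x)-u(y)$. Then $[\eps_v,N]$ is a linear combination of the sums $\sum_{a\in B_i}u(\pi(a))$, and can be absorbed into the $\theta_i$.

The last statement of the theorem follows from the second part of Theorem \ref{two}, because the pair $(T,T)$ always satisfies (a)--(c). That statement is not used in the proof below.
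\end{proof}

\subsection{Splits of the rows and the columns}
By the factorisation just proved, $\cP(T,T')$ is the exponential family of the space
\[ F(T,T')=F(T)\cap F(T')^\top .\]

\begin{proof}[Proof of Theorem \ref{two}]
\emph{The log-linear form.} By (R1), the orthogonal projection onto a column-invariant subspace commutes with the orthogonal projection onto a row-invariant one. So the intersection of two such subspaces is the projection of either one on the other. As in \cite{Cs}, it follows that intersection distributes over sums of such subspaces. Now
\[ F(T)=\sum_{\cR\in\cG(T)}U^{\cR}+\sum_{v\ \mathrm{circular}}W^v,\]
and similarly for $T'$, so we may intersect the summands one by one.

The space $U^{\cR}\cap(U^{\cC})^\top$ consists of the functions invariant under relabellings within the atoms of $\cR$ and of $\cC$. These are the functions of $|\pi_{\cR\times\cC}|$. If $[\eps_v,N]\in(U^{\cC})^\top$, we may average $N$ over the relabellings within the atoms of $\cC$, and the averaged matrix belongs to $\cM(T')$. The transposed case is the same. Finally, suppose that $[\eps_v,N]=[M,\eps_{v'}]$, where $v'$ is a circular node of $T'$. Apply $\Gamma_{abc}$, with $a,b,c$ in different branches at $v$. By Lemma \ref{quad}, $\partial N=\beta\,\partial\eps_{v'}$ for some constant $\beta$, so
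\[ [\eps_v,N]\in\beta[\eps_v,\eps_{v'}]+Q .\]
The space $Q$ is covered by the first sum in \eqref{twoform}. Hence every element of $F(T,T')$ has the form \eqref{twoform}. Conversely, each term of \eqref{twoform} lies in both $F(T)$ and $F(T')^\top$.

\smallskip
\emph{Necessity of (a)--(c).} Let $p$ have trees $T,T'$, and put $f=\log p$. If $T'$ is the complete star, then $f\in Q^\top=Q$, so every set is a row split. This is (a).

Suppose that all nodes of $T'$ are complete. Let $P$ be the projection onto the sum of those $V_\lambda$ for which $\lambda$ has at most two rows. By (R2), $Pf=f$. By (R1), $P$ preserves every column-invariant subspace, and by (R3), $PW^v\subset Q$. Therefore $f\in F(\widetilde T)$, where $\widetilde T$ arises from $T$ by marking all circular nodes complete. If $T$ had a circular node, then $f$ would have a split not displayed by $T$. This proves (b).

Suppose that $T'$ is a circular star, and let $P$ now be the projection onto $Q\oplus V_{(n-2,1,1)}$. Then $Pf=f$ by (R3), and $PU^e\subset Q$ for every edge $e$ by (R2). If $e$ joins two complete nodes of $T$, it follows that $f\in F(\widetilde T)$, where $\widetilde T$ arises by contracting $e$ to a single complete node. Again $f$ would have too many splits. This proves (c).

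\smallskip
\emph{Sufficiency of (a)--(c).} Call a symmetric or skew matrix \emph{adapted} to a tree if all displayed sets are splits of it. By \eqref{far} and Lemma \ref{quad}, the following matrices are adapted: $\delta_B$ for a side $B$ of an edge, $\eps_v$ for a circular node $v$, and all matrices that are constant on the blocks of $\cB_v$ for a prime node $v$.

Let $A$ be a nonempty proper subset of $X$ not displayed by $T$. A \emph{witness} is a matrix adapted to $T$ of which $A$ is not a split. There are two cases.

First suppose that $A$ crosses a side $B$ of an edge $e$, which must then be inner. Then $\delta_B$ is a symmetric witness. If an endpoint $v$ of $e$ is not complete, then $\eps_v$ is a skew witness (order the branches arbitrarily if $v$ is prime). Indeed, $A$ is not a union of branches at $v$, and neither $A$ nor $A^c$ lies in one branch.

Otherwise, every edge has exactly one side contained in $A$ or in $A^c$. Direct the edge away from that side. Following the directions, we reach a sink, which is a node $v$ such that $A$ is a union of branches at $v$. As $A$ is not displayed, $v$ is not complete, and both $A$ and $A^c$ contain at least two branches. If $v$ is circular, then $\eps_v$ is a skew witness. If $v$ is prime, we get a skew witness $\eps_v$ by ordering the branches so that those in $A$ are not cyclically consecutive. We also get a symmetric witness $\delta_B$, where $B$ is the union of a branch in $A$ and a branch in $A^c$.

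Thus there is always a witness. There is a symmetric one if $T$ has no circular node, and a skew one if $T$ has no two adjacent complete nodes.

Since $T$ is not the complete star, neither is $T'$, by (a). Unless $T'$ is a circular star, it has an inner edge or is the prime star, so some symmetric $\delta_B$ is adapted to it and not flat. Unless all nodes of $T'$ are complete, some skew $\eps_{v'}$ is adapted to it and not flat. By (b) and (c), we can therefore choose a witness $M$ and a non-flat $N$ adapted to $T'$ that are both symmetric or both skew. By Lemma \ref{quad}, $[M,N]\in F(T,T')$, and $A$ is not a split of $[M,N]$.

So the functions with the row split $A$ form a proper subspace of $F(T,T')$. The same holds for each column split not displayed by $T'$. Choose $f\in F(T,T')$ outside these finitely many subspaces. The distribution proportional to $e^f$ has row tree $T$ and column tree $T'$.
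\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
Write $\mu_\lambda(F)$ for the multiplicity of $S^\lambda$ in a column-invariant space $F$. By (R1),
\begin{equation}\label{product}
\dim F(T,T')=\sum_\lambda\mu_\lambda(F(T))\,\mu_\lambda(F(T')).
\end{equation}
As both spaces contain $Q$, the shapes $(n)$ and $(n-1,1)$ contribute $1+(n-1)^2$. One dimension is lost by normalising $p$. It remains to show that $\mu_\lambda(F(T))=m_\lambda(T)$ when $\lambda_1\leq n-2$.

By Lemma \ref{tree} and the proof of Theorem \ref{one}, $F(T)$ is the orthogonal sum of the constants and the spaces $\{g\in F_v:E_{A_v}g=0\}$. The projection $E_{A_v}$ maps $F_v$ onto $U^e$, where $e$ is the edge above $v$. At the root, it maps $F_v$ onto the constants. So for every $\lambda$,
\begin{equation}\label{euler}
\mu_\lambda(F(T))=\sum_v\mu_\lambda(F_v)-\sum_{e\ \mathrm{inner}}K_{\lambda e}.
\end{equation}
For prime $v$ we have $\mu_\lambda(F_v)=K_{\lambda v}$. For the other nodes, consider a relation
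\[ \sum_i\theta_i(\pi(B_i))+[\eps_v,N]=0,\]
where $N$ is omitted if $v$ is complete. Applying $\Gamma_{abc}$ with rows from three branches gives $\partial N=0$, so $[\eps_v,N]\in Q$. Next take distinct $a,a'\in B_i$, and take $b,c$ from two different further branches. The operator $\Delta_{ab}\Delta_{a'c}$ annihilates all terms other than $\theta_i(\pi(B_i))$, and hence that term too. As that term is invariant under $S_{B_i}\times S_{B_i^c}$, every set is a split of it. By Theorem \ref{one} for the complete star, it belongs to $Q$. This conclusion is trivial if $|B_i|=1$.

Thus the space of relations contains only $S^{(n)}$ and $S^{(n-1,1)}$. For $\lambda_1\leq n-2$, (R2) and (R3) now give
\[ \mu_\lambda(F_v)=\sum_{e\ni v}K_{\lambda e}+\chi\{v\text{ is circular},\ \lambda=(n-2,1,1)\}.\]
For these shapes, $K_{\lambda e}=0$ unless $e$ is inner. Substitution into \eqref{euler} yields \eqref{mult}.
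\end{proof}

\subsection{Maximum likelihood estimation}
Let $r$ be an empirical distribution on $S_n$, possibly with zeros. By the general theory of log-linear models \cite[Chapter 4]{Lau}, the closure of $\cP(T,T')$ contains exactly one distribution $\hat p(r)$ for which $\hat p(r)-r$ is orthogonal to $F(T,T')$. This is the maximum likelihood estimate. By uniqueness and compactness, it is continuous in $r$. We call it \emph{rational} if it agrees with a rational function of $r$ wherever the denominator of that function is not zero.

\begin{thm}\label{mle}
The maximum likelihood estimate in $\cP(T,T')$ is rational if and only if one of the trees is the prime star and all nodes of the other are prime. If $T'$ is the prime star and all nodes of $T$ are prime, then for $r>0$
\begin{equation}\label{junction}
\hat p(\pi)=\prod_v r_v(\pi)\Big/\prod_{e\ \mathrm{inner}}r_e(\pi).
\end{equation}
Here $r_v(\pi)$ is the probability under $r$ that $\Pi(B)=\pi(B)$ for all $B\in\cB_v$, and $r_e$ is defined similarly.
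\end{thm}

In other words, the estimate is rational exactly when the nontrivial assumed splits are all on the same side and no two of them cross. For necessity, we restrict to a face of the model, a method used in \cite{GMS,CS}. The cubic equation in Case 1 below is also noted in \cite{SW}.

\begin{proof}
To prove \eqref{junction}, root $T$ and generate a permutation from the top down. Given the image of $A_v$, draw the images of the branches below $v$ from their conditional distribution under $r$. The resulting distribution is \eqref{junction}. By induction, its marginal at each node is the same as that of $r$. Its logarithm lies in $F(T)$, so it equals $\hat p(r)$.

Now suppose that $\hat p$ is rational. Then $\hat p(r_t)$ is a rational function of $t$ along every segment $r_t$ of the closed simplex. Indeed, choose $r^*$ at which the denominator is not zero. Then $\hat p((1-\eta)r_t+\eta r^*)$ is rational in $(t,\eta)$. Its limit as $\eta\to0$ is $\hat p(r_t)$, and is a quotient of coefficients of the numerator and the denominator in $\eta$.

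Put $F=F(T,T')$. A \emph{face} is the zero set $\Omega$ of a nonnegative element of $F$. For $f\in F$, the distribution on $\Omega$ proportional to $e^f$ lies in the closure of the model. Since $Q\subset F$, prescribing the values of $\pi$ in some rows defines a face. If the trees are not as in the theorem, then, up to transposition, one of the following cases occurs.

\smallskip
\emph{Case 1: $T$ has a complete node.} Take $a,b,c$ in three of its branches, and let $\Omega$ be the face of six permutations obtained by prescribing all other rows. By Theorem \ref{one} and \eqref{far}, $\Gamma_{abc}$ annihilates $F$. The restriction of $Q$ to $\Omega$ has dimension five. So the restriction of $F$ is exactly the orthogonal complement of the sign vector.

List the even permutations first, and take $r$ proportional to $(t,1,1,0,0,0)$. For $0<x<1$ and $t=x+x^3/(1-x)^2$, the estimate is
\[ (t-x,\,1-x,\,1-x,\,x,\,x,\,x)/(t+2).\]
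Indeed, this differs from $r$ by a multiple of the sign vector, and its even and odd coordinates have the same product. But $t$ is a rational function of $x$ of degree three, so $x$ is not a rational function of $t$. This is a contradiction.

\smallskip
In the other two cases we find a face $\Omega$ and a function $h:\Omega\to\{-1,0,1\}$ with the following properties. It is the restriction of an element of $F$, its level sets have sizes in the ratio $1:m:1$ with $m>2$, and $h^2-2/(m+2)$ is orthogonal to the restriction of $F$.

This leads to a contradiction as follows. On $\Omega$, let $r_t=(1+th)/|\Omega|$, and let $q_z$ be the distribution proportional to $z^h$. They give $h$ the same mean if
\[ \frac{2t}{m+2}=\frac{z^2-1}{z^2+mz+1}.\]
Their difference is then a function of $h$ orthogonal to $1$ and $h$, hence a multiple of $h^2-2/(m+2)$. So $q_z=\hat p(r_t)$ for $z$ near $1$. The fraction on the right has degree two, so $z$ is not rational in $t$. But $z$ is the ratio of two coordinates of $q_z$.

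\smallskip
\emph{Case 2: both trees have an inner edge.} Let $A$ and $D$ be sides of these edges. Choose two rows in $A$, two in $A^c$, two columns in $D$ and two in $D^c$. Prescribe a bijection between the remaining rows and columns. Let $\Omega$ consist of the sixteen extensions that map exactly one chosen row of $A$ into $D$. This is a face, since every function of $|\pi(A)\cap D|$ lies in $F$.

An element of $\Omega$ is described by four free signs. The signs $\xi_1,\xi_2$ tell which chosen row of $A$, and which of $A^c$, is mapped into $D$. The signs $\eta_1,\eta_2$ tell which chosen column of $D$, and which of $D^c$, lies in $\pi(A)$. Apply \eqref{twoform} to the trees that display only $A$ and $D$, their complements, and the trivial splits. It shows that each $f\in F$ is a sum of four terms, each depending on the part of the graph of $\pi$ in one of the rectangles $A\times D$, $A\times D^c$, $A^c\times D$, $A^c\times D^c$. On $\Omega$, therefore, $f=\sum_{i,j}\varphi_{ij}(\xi_i,\eta_j)$. Conversely, all such sums are restrictions of elements of $Q$. Take $h=(\xi_1+\xi_2)(\eta_1+\eta_2)/4$. Then $m=6$, and
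\[ h^2-\tfrac14=\tfrac14(\xi_1\xi_2+\eta_1\eta_2+\xi_1\xi_2\eta_1\eta_2)\]
has the required orthogonality.

\smallskip
\emph{Case 3: neither tree has a complete node, and $T$ has a circular node.} Draw both trees in the plane, respecting the cyclic orders, and number the leaves around each drawing. All displayed sets become cyclic intervals. So $[\eps,\eps]\in F$ by Lemma \ref{quad}, where $\eps(a,b)=\sgn(b-a)$. Choose four rows in different branches of the circular node, and prescribe all other rows. We identify the resulting face $\Omega$ with $S_4$, keeping the order of the rows and of the columns. Let
\[ h(\pi)=\tfrac12\sum_{i\bmod4}\sgn\bigl(\pi(i+1)-\pi(i)\bigr).\]
Then $h=[M,\eps]$ for a skew $M$ with $\partial M=\partial\eps$. So $h$ differs from the restriction of $[\eps,\eps]$ by a first order function. It equals $1$ on the four rotations, $-1$ on the four reflections, and $0$ elsewhere, so $m=4$.

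The restriction of any $f\in F$ has the splits $\{1,2\}$ and $\{2,3\}$. By Theorem \ref{one} and (R3), it lies in $V_{(4)}\oplus V_{(3,1)}\oplus V_{(2,1,1)}$. The function $h^2-1/3$ has mean zero and is invariant under the Klein four-group. This group fixes no nonzero vector of $S^{(3,1)}$ or $S^{(2,1,1)}$, which gives the required orthogonality.
\end{proof}

\section{Examples}
We now look at some particular systems of splits. In the first three examples, the assumed splits are pairs. By Proposition \ref{forms}, $\{a,b\}$ is a split if the effect of exchanging $\pi(a)$ and $\pi(b)$ on $\log p$ does not depend on the arrangement of the other values. Suppose that the assumed pairs are the edges of a connected graph $G$ on $X$. Every set of size between $2$ and $n-2$ crosses one of them, so the row tree has no inner edge. It is therefore the complete star, or a circular star whose cycle contains $G$.

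\begin{example}[Quasi-independence]
If $G$ is neither a path nor a cycle, then the row tree is the complete star, and
\[ p(\pi)=\prod_a\theta_{a\pi(a)} .\]
For the complete graph, this is the result stated in \cite[Example 6]{Cs}. We see that $n-1$ suitable pairs already suffice.
\end{example}

\begin{example}[Paired comparisons]
Let $\Pi$ be an ordering, and let $G$ be the path $1,2,\ldots,n$. By Theorem \ref{one}, all pairs of adjacent ranks are splits if and only if
\[ p(\pi)=\prod_a\theta_{a\pi(a)}\prod_{a<b}\vartheta_{\pi(a)\pi(b)}\]
with positive parameters, where we may assume $\vartheta_{xy}+\vartheta_{yx}=1$. This is the model of Babington Smith \cite{BS}, multiplied by a first order factor. It has $(n-1)^2+\binom{n-1}{2}$ free parameters. The pair formed by the first and the last rank is then also a split. If any further pair is a split, the distribution is quasi-independent.
\end{example}

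\begin{example}[The Mallows model]
Suppose that all pairs $\{k,k+1\}$ are splits of both $\Pi$ and $\Pi^{-1}$. For a circular star, $\cM(T)$ is spanned by $\eps$ and flat matrices. Also, $[\eps,\eps]=\binom n2-2\,\mathrm{inv}$, where $\mathrm{inv}$ counts inversions. By Theorem \ref{two}, our assumption holds if and only if
\[ p(\pi)=q^{\mathrm{inv}(\pi)}\prod_a\theta_{a\pi(a)}\]
for some $q>0$. So these $2(n-1)$ relations characterise the model of Mallows \cite{Mallows} up to a first order factor. There are $(n-1)^2+1$ free parameters.
\end{example}

\begin{example}[Decomposability at selected sections]\label{sections}
Let the assumed row splits be $\{1,\ldots,\kappa_i\}$, where $2\leq\kappa_1<\cdots<\kappa_j\leq n-2$, and put $\kappa_0=0$, $\kappa_{j+1}=n$. The tree is a path of prime nodes. Its nodes and its inner edges have the lists of sizes
\[ (\kappa_{i-1},\underbrace{1,\ldots,1}_{\kappa_i-\kappa_{i-1}},n-\kappa_i)\quad(1\leq i\leq j+1),\qquad(\kappa_i,n-\kappa_i)\quad(1\leq i\leq j).\]
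Give a list $\alpha$ the sign $s(\alpha)=1$ if it belongs to a node, and $s(\alpha)=-1$ if it belongs to an edge. Do the same for any choice of column sections, with lists $\beta$. By the Robinson--Schensted--Knuth correspondence \cite{Sagan}, $\sum_\lambda K_{\lambda\alpha}K_{\lambda\beta}$ is the number $\nu(\alpha,\beta)$ of nonnegative integer tables with margins $\alpha$ and $\beta$. By \eqref{product} and \eqref{euler}, the number of free parameters is
\[ \sum_{\alpha,\beta}s(\alpha)s(\beta)\,\nu(\alpha,\beta)-1 .\]
This is the count left open in \cite[Section 6]{Cs}.

If all sections are used, then \eqref{mult} gives $m_\lambda=n-2k+1$ for $\lambda=(n-k,k)$, $k\geq2$, and $m_\lambda=n-2k$ for $\lambda=(n-k-1,k,1)$, $k\geq1$. All other $m_\lambda$ vanish. The nonzero values are $1,\ldots,n-2$, each occurring once. So Theorem \ref{dim} gives back Csisz\'ar's number $\sum_{i<n}i^2$ for the bi-decomposable model. By Theorem \ref{mle}, the estimate in that model is not rational for any $n\geq4$.
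\end{example}

\begin{example}[Distributions with zeros]\label{zeros}
Let $2\leq|A|\leq n-2$, and let $\sigma$ be a product of two cycles with supports $A$ and $A^c$. Let $\Pi$ be uniform on $\{\mathrm{id},\sigma\}$. For any nonempty proper $B$ other than $A$ and $A^c$, the set $\Pi(B)$ determines $\Pi$, so $B$ is a split. But $A$ is not a split. Thus, without positivity, no nontrivial split follows from other row splits, except from its own complement.
\end{example}

\section{Recovering the natural order}
Following \cite{Cs}, call an order of the rows \emph{natural} if $p$ is $L$-decomposable when the rows are labelled in this order. This means that all proper initial segments are splits. In \cite{Cs} the order is sought by trying every labelling. The row tree shows all natural orders at once.

\begin{prop}\label{orders}
Let $T$ be the row tree of $p$, and let $a\neq b$ be rows. A natural order from $a$ to $b$ exists if and only if every node of $T$ lies on the path from $a$ to $b$ and every prime node has degree three.

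In that case, let $v_1,\ldots,v_t$ be the nodes along the path, and let $Z_i$ be the set of leaves adjacent to $v_i$ other than $a$ and $b$. The natural orders from $a$ to $b$ are the lists $a,Z_1,\ldots,Z_t,b$, subject to one restriction: if $v_i$ is circular, then $Z_i$ is listed as an interleaving of the two arcs that lead from the branch of $a$ to the branch of $b$.
\end{prop}
\begin{proof}
A displayed set that contains $a$ but not $b$ is a union of branches at a node of the path. So it cannot separate two rows of a branch that hangs off the path. The initial segments of an order separate any two rows. Hence, if a natural order exists, all such branches are single leaves, and every node is on the path.

For such a tree, the displayed sets containing $a$ but not $b$ are the sets $\{a\}\cup Z_1\cup\cdots\cup Z_{i-1}\cup Z$, where $Z\subset Z_i$ is as follows. It is $\emptyset$ or $Z_i$ if $v_i$ is prime, arbitrary if $v_i$ is complete, and a union of initial parts of the two arcs if $v_i$ is circular. Natural orders correspond to chains of these sets that grow by one element at a time, which gives the statement.
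\end{proof}

By Theorem \ref{one}, a generic $L$-decomposable distribution has the tree of Example \ref{sections} with all sections used. It then has exactly eight natural orders, in agreement with \cite[Theorem 2]{Cs}. Proposition \ref{orders} also describes every exceptional distribution.

There are exponentially many possible splits, but the tree is determined by a cubic number of relations. We use the overlap technique of modular decomposition, see \cite{HP}.

\begin{prop}\label{algo}
Fix a row $o$. Suppose we know for which distinct rows $a,b,c\neq o$ the identity $\Delta_{ab}\Delta_{co}\log p=0$ holds. Then the row tree can be computed in time polynomial in $n$.
\end{prop}
\begin{proof}
A set $A$ not containing $o$ is a split if and only if the identity holds for all $a,b\in A$ and $c\notin A\cup\{o\}$. This is because the transpositions $(co)$ generate $S_{A^c}$. Start from a pair $\{a,b\}$, and repeatedly add any $c$ that violates this condition for the current set. We obtain the smallest split $H_{ab}$ that contains $a,b$ and avoids $o$.

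Root the tree at the leaf $o$, and let $v$ be the lowest common ancestor of $a$ and $b$. If $v$ is prime, then $H_{ab}$ is the set $A_v$ of all leaves below $v$. If $v$ is complete, it is the union of the two branches containing $a$ and $b$. If $v$ is circular, it also includes the branches between these two, on the arc that avoids $o$.

Join two of the sets $H_{ab}$ if they intersect and neither contains the other. Joined sets belong to the same node. A node that is not prime has at least three branches below it, and its sets other than $A_v$ form one connected component with union $A_v$. So the unions of the components are exactly the sets $A_v$, which gives the shape of the tree. The types and the cyclic orders are then read off from the description of the $H_{ab}$.
\end{proof}

\section{Discussion}
We have shown that every hypothesis about splits of a strictly positive random permutation and its inverse is an explicit log-linear model, indexed by two trees. The trees give the degrees of freedom for a test of fit, and they tell whether the fitted distribution is a rational function of the data. Several familiar models sit at the simplest trees: quasi-independence at the complete star, the Babington Smith model at the circular star, and the Mallows model at a pair of circular stars.

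Some questions are not covered. Example \ref{zeros} shows that positivity cannot simply be dropped, but weaker conditions on the support may suffice. We have not classified the relations obtained by conditioning on the images of three or more blocks, except for those that follow from splits. Finally, Proposition \ref{algo} assumes that its identities are decided correctly. Each of them says that certain odds ratios equal one, so it can be tested consistently for fixed $n$. We give no bound on the sample size needed when $n$ is large.

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Lemma \ref{tree}]
Of two distinct nodes, one, say $w$, is not below the other, $v$. Then $A_v$ lies in one branch at $w$. So $E_{A_v}$ fixes every element of $U^w$, and $U^w$ is orthogonal to the kernel of $E_{A_v}$. The same holds for the constants.

List the nodes as $v_1,\ldots,v_t$, with children before parents, and write $E_i=E_{A_{v_i}}$. These projections commute. Put
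\[ f_{v_i}=E_1\cdots E_{i-1}(I-E_i)f .\]
The sum telescopes to $f-E_Xf$, and $E_if_{v_i}=0$. The function $f_{v_i}$ is $S_{A_w}$-invariant for each child node $w$ of $v_i$, since $w$ comes earlier in the list. By Proposition \ref{forms}, $(I-E_i)f$ is $S_{A_{v_i}^c}$-invariant. The projections $E_j$, $j<i$, preserve this property, because $A_{v_j}$ lies in $A_{v_i}$ or in its complement. Hence $f_{v_i}\in U^{v_i}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad}]
1. Only the four terms with one row in $\{a,b\}$ and the other in $\{c,d\}$ survive. The operator takes $N(\pi(a),\pi(c))$ and $N(\pi(b),\pi(d))$ to $N(xy;zw)$, and it takes the other two to $-N(xy;zw)$.

2. Only the three terms with both rows in $\{a,b,c\}$ survive. The operator takes each of $N(\pi(a),\pi(b))$, $N(\pi(b),\pi(c))$ and $N(\pi(c),\pi(a))$ to $2\,\partial N(x,y,z)$.

3. For skew $N$ we have $N(xy;zw)=\partial N(x,y,w)-\partial N(x,y,z)$. So $\partial N=0$ implies flatness. If $N$ is flat, then $\partial N$ is unchanged when one argument is replaced by a fourth value. Hence
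\[ \partial N(x,y,z)=\partial N(w,y,z)=\partial N(w,x,z)=\partial N(y,x,z)=-\partial N(x,y,z),\]
and $\partial N=0$. In that case $N(x,y)=u(x)-u(y)$ with $u(x)=N(x,1)$. The remaining statements are immediate.

4. We have $\delta_B(ab;cd)=(\chi_B(a)-\chi_B(b))(\chi_B(c)-\chi_B(d))$, which proves the first claim.

For the second, let $a,b,c,d$ lie in the atoms numbered $i,j,k,l$. Then $\eps_{\cB}(ab;cd)=\psi(k)-\psi(l)$, where $\psi(t)=\sgn(t-i)-\sgn(t-j)$. This vanishes if $i=j$ or $k=l$. If $i<j$, then $\psi$ is $1$ at $i$ and $j$, it is $2$ strictly between them, and it is $0$ elsewhere.

Assume that both $A$ and $A^c$ meet at least two atoms. Suppose that some atom meets both. As there are at least three atoms, we can choose $a,b\in A$ and $c,d\notin A$ with $k=i$ and with $i,j,l$ distinct. This gives the value $\pm1$, so $A$ is not a split. If instead $A$ is a union of atoms, then a nonzero value occurs exactly when two atoms of $A$ interlace with two atoms of $A^c$. This happens exactly when the atoms of $A$ are not cyclically consecutive.
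\end{proof}

\begin{proof}[Proof of Lemma \ref{circ}]
Fix rows $a_i\in B_i$, and let $Z=X\setminus\{a_1,\ldots,a_s\}$. The \emph{fibre} of an injection $\tau:Z\to Y$ is the set of permutations that extend it. On a fibre we use the coordinates $x_i=\pi(a_i)$, which run over the orderings of $Y\setminus\tau(Z)$. We first find a skew matrix for each fibre, and then show that one matrix serves for all fibres.

Since $B_i\cup B_{i+1}$ is a split, on a fixed fibre we have $\Delta_{a_ia_{i+1}}f=\alpha_i(x_i,x_{i+1})$ for a skew function $\alpha_i$. There are two ways to reverse three consecutive values $x,y,z$ by three adjacent exchanges. Adding up the changes in $f$ along both, we get
\[ \alpha_i(x,y)+\alpha_{i+1}(x,z)+\alpha_i(y,z)=\alpha_{i+1}(y,z)+\alpha_i(x,z)+\alpha_{i+1}(x,y).\]
That is, $\partial\alpha_i=\partial\alpha_{i+1}$. With $N_\tau=\alpha_1/2$, we can therefore write
\[ \alpha_i(x,y)=2N_\tau(x,y)+w_i(x)-w_i(y).\]
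Choose functions $u_i$ with $u_i-u_{i+1}=w_i$. Then the two sides of
\begin{equation}\label{fibre}
f=\sum_iu_i(x_i)+\sum_{i<j}N_\tau(x_i,x_j)
\end{equation}
change by the same amount under every adjacent exchange. So \eqref{fibre} holds on the fibre, after a constant is added to $u_1$. By Lemma \ref{quad},
\begin{equation}\label{curv}
\Gamma_{a_ia_ja_k}f=2\,\partial N_\tau(x_i,x_j,x_k)\qquad\text{for all }i<j<k.
\end{equation}

Fix distinct columns $x,y,z$. We claim that $\partial N_\tau(x,y,z)$ is the same for all $\tau$ that avoid them. Since $|Z|\leq n-4$, such a $\tau$ leaves at least one further column unused. So any two such injections are connected by steps that change a single value. Suppose that $\tau'$ differs from $\tau$ only at $b\in B_l$. As $s\geq4$, there are indices $i<j<k$ different from $l$. Choose $\pi$ in the fibre of $\tau$ with
\[ (x_i,x_j,x_k)=(x,y,z),\qquad x_l=\tau'(b).\]
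Then $\pi\circ(b\,a_l)$ lies in the fibre of $\tau'$ and has the same $x_i,x_j,x_k$. The operator $R_{(b\,a_l)}$ fixes $f$, because $f\in U^{\cB}$, and it commutes with $\Gamma_{a_ia_ja_k}$. So the claim follows from \eqref{curv}. Denote the common value by $\gamma(x,y,z)$.

Put $N(x,y)=\gamma(1,x,y)$ if $1,x,y$ are distinct, and $N(x,y)=0$ otherwise. This matrix is skew, and $\partial N=\gamma$. For triples containing $1$, this is the definition. For any other triple, choose $\tau$ avoiding $1,x,y,z$, and use the identity
\[ \partial N_\tau(1,x,y)+\partial N_\tau(1,y,z)+\partial N_\tau(1,z,x)=\partial N_\tau(x,y,z).\]

On each fibre, $[\eps_{\cB},N]$ equals $\sum_{i<j}N(x_i,x_j)$ plus a first order function of the $x_i$. Since $\partial(N_\tau-N)=0$, equation \eqref{fibre} shows that $g=f-[\eps_{\cB},N]$ is of first order on each fibre. As $g\in U^{\cB}$, this remains true for every choice of the rows $a_i$. Consequently $\Gamma_{abc}g=0$ and $\Delta_{ab}\Delta_{cd}g=0$ whenever the rows involved lie in different atoms. Also $\Delta_{ab}g=0$ if $a$ and $b$ lie in the same atom. Together, these facts give \eqref{prop}.
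\end{proof}

\begin{proof}[Proof of Lemma \ref{add}]
We first reduce to functions of counts. The functions annihilated by all the $\Gamma_{abc}$ form a subspace invariant on both sides, which by (R1) is a sum of some of the $V_\lambda$. If $\lambda$ has at least three rows, then $S^\lambda$ contains a nonzero vector that is alternating in $a,b,c$, namely a polytabloid with these entries in one column. The operator $\Gamma_{abc}$ multiplies this vector by $6$. So only shapes with at most two rows occur.

Fix $D\subset Y$ with $|D|=\lfloor n/2\rfloor$. The functions $g\in U^{\cB}$ that satisfy \eqref{prop} form a column-invariant space. By the above and (R2), each irreducible summand of it is spanned by the column relabellings of one function that is invariant under relabellings within $D$ and $D^c$. The functions $\sum_i\theta_i(\pi(B_i))$ also form a column-invariant space. So we may assume that $g$ has this invariance, which means that it depends only on the counts
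\[ k_i=|\pi(B_i)\cap D|,\qquad 1\leq i\leq s.\]
We show that if such a function has all unions of atoms as splits, then it has the form $\sum_i\varphi_i(k_i)$.

Let $g_1=E_{(B_1\cup B_2)^c}\,g$. This is a function $H(k_1,k_2)$, and $g-g_1$ is $S_{B_1\cup B_2}$-invariant by Proposition \ref{forms}. With $n_i=|B_i|$, the domain of $H$ is the set $\Lambda$ of integer points satisfying
\[ 0\leq k_1\leq n_1,\qquad0\leq k_2\leq n_2,\qquad0\leq|D|-k_1-k_2\leq n-n_1-n_2 .\]
We claim that
\begin{equation}\label{hex}
H(k_1,k_2)=\varphi_1(k_1)+\varphi_2(k_2)+\varphi(k_1+k_2).
\end{equation}
We use a polynomial argument familiar from discrete tomography \cite{HT}. Represent the linear functional $H\mapsto\sum z_{ij}H(i,j)$ by the polynomial $z=\sum z_{ij}\xi^i\eta^j$, supported in $\Lambda$. The functional annihilates all functions of the form \eqref{hex} exactly when $z(\xi,1)=z(1,\eta)=z(\xi,\xi)=0$. This means that $z=hw$ for a polynomial $w$, where
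\[ h=(\xi-\eta)(\xi-1)(\eta-1).\]
The highest and the lowest degree in $\xi$, in $\eta$, and in total are additive under multiplication, and $\Lambda$ is defined by bounds on these six quantities. So for each monomial $\xi^i\eta^j$ of $w$, the polynomial $\xi^i\eta^jh$ is supported in $\Lambda$. It suffices to show that these polynomials annihilate $H$.

The polynomial $\xi^i\eta^jh$ is supported in $\Lambda$ exactly when
\[ 0\leq i\leq n_1-2,\qquad0\leq j\leq n_2-2,\qquad0\leq|D|-i-j-3\leq n-n_1-n_2-2 .\]
Take distinct rows $a,a'\in B_1$, $b,b'\in B_2$, $c\in B_3$ and $d\in B_4$. By these inequalities, there is a $\pi$ that maps $a,a',b'$ into $D$, maps $b,c,d$ outside $D$, and maps exactly $i$ further rows of $B_1$ and $j$ further rows of $B_2$ into $D$. The value of our functional on $H$ is
\[ \Delta_{ab}\Delta_{a'c}\Delta_{b'd}\,g_1(\pi)=\Delta_{ab}\Delta_{a'c}\Delta_{b'd}\,g(\pi)=0 .\]
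The first equality holds because $\Delta_{ab}(g-g_1)=0$, and the second because $B_1\cup B_3$ is a split of $g$. This proves \eqref{hex}.

After subtracting $\varphi_1(k_1)+\varphi_2(k_2)$ from $g$, we are left with a function of $k_1+k_2,k_3,\ldots,k_s$. It still has all unions of the original atoms as splits.

If $s=4$, it depends on $k_3$ and $k_4$ only, since the sum of the counts is fixed. Apply \eqref{hex} to it, with the atoms $B_3,B_4$. After subtracting $\varphi_3(k_3)+\varphi_4(k_4)$, a function $\psi(k_3+k_4)$ remains. Take rows $a,b,c,d$ in $B_1,B_2,B_3,B_4$ respectively. If $k$ and $k+2$ are both possible values of $k_3+k_4$, then some $\pi$ with $k_3+k_4=k$ maps $a,b$ into $D$ and $c,d$ outside $D$. At this $\pi$, the split $B_1\cup B_3$ gives
\[ 0=\Delta_{ac}\Delta_{bd}\,\psi=\psi(k)-2\psi(k+1)+\psi(k+2).\]
So $\psi$ is affine, and $g$ has the required form.

If $s\geq5$, merge $B_1$ and $B_2$, and use induction on $s$. After subtracting functions of $k_3,\ldots,k_s$ one at a time, a function $\psi(k_1+k_2)$ remains. It still has the split $B_1\cup B_3$. The same second difference, with rows in $B_1,\ldots,B_4$, shows that $\psi$ is affine. This completes the proof.
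\end{proof}

\end{document}
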